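# Exceptional Parameters for Bayesian Sample Size Criteria: Hausdorff-Null Sets and Doubling Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks at which true parameters a sufficient sample size, defined by the proximity of successive posteriors, can fail to exist. The model is linear regression with $n\geqslant2$ coefficients, normal noise of known variance, a normal prior, and bounded features chosen sequentially. For every design the failures form a Lebesgue null set. Two theorems describe which null sets can be covered by failures. First, for every set of zero $(n-1)$-dimensional Hausdorff measure there is one design, with diverging smallest eigenvalue, under which the posterior mean almost surely makes unbounded jumps at every parameter of the set. Some sets of dimension $n-1$ admit no such design. Second, for a $\sigma$-compact $F\subset\mathbb R$, such a design exists for $F\times\mathbb R^{n-1}$ if and only if $F$ is null for every doubling measure. Both theorems carry over to the divergence of least squares.

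Keywords and phrases: *Sufficient sample size, Posterior distributions similarity, Sequential design, Hausdorff measure, Doubling measure, Optional stopping*

## 1. INTRODUCTION

A sample can be regarded as large enough when further objects no longer move the posterior distribution. In [1] this movement is measured by the Kullback–Leibler divergence. Kiselev and Grabovoy [2] also use the s-score of [3], and require the criterion to hold at all later sample sizes. For linear regression with bounded data, their Theorem 4 shows that successive posterior moments merge if $\lambda_{\min}(X_k^\top X_k)=\omega(\sqrt k)$.

This work studies how far the growth condition can be removed when the responses follow the normal likelihood of the model. Features may depend on earlier responses, as they do in active learning and adaptive control.

The closest earlier results concern least squares. Lai and Wei [4] prove strong consistency when $\lambda_{\min}\to\infty$ and $\log\lambda_{\max}=o(\lambda_{\min})$, and give an example of inconsistency at the boundary of this condition. The condition also enters the recent Bernstein–von Mises theorem of [5]. Sternby [6] and Kumar [7] use a Bayesian martingale argument to obtain convergence without any rate, outside a Lebesgue null set of parameters. Nassiri-Toussi and Ren [8] show that this null set can be nonempty.

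These counterexamples concern particular systems. Here the set is prescribed in advance, and one design must fail at all its points without knowing which of them is true. For sets defined by one coefficient, the answer is a class known from quasisymmetric geometry: the sets that are null for all doubling measures [9]. The proof also determines the compact sets of normal means for which one bounded stopping rule can sample to a foregone conclusion. For a single mean this phenomenon is classical [10], and its Bayesian impossibility is discussed in [11].

## 2. PROBLEM STATEMENT

Fix $n\geqslant2$ and $M>0$. The responses are
$$y_k=x_k^\top w+\xi_k,\qquad w\in\mathbb R^n,$$
where the $\xi_k$ are independent $\mathcal N(0,1)$ variables. The prior is $p_0=\mathcal N(0,I)$. Other noise variances and isotropic prior variances reduce to this case by rescaling.

**Definition 1.** *A **design** chooses each $x_{k+1}$ as a Borel function of $y_1,\dots,y_k$, subject to $\|x_{k+1}\|\leqslant M$.*

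Let $P_w$ be the law of the data, and put $\lambda_k=\lambda_{\min}(X_k^\top X_k)$. Under any design the posterior is $p_k=\mathcal N(m_k,\Sigma_k)$, where
$$\Sigma_k^{-1}=I+X_k^\top X_k,\qquad m_k=\Sigma_k\sum_{i\leqslant k}x_iy_i.$$
The matrices $\Sigma_k$ decrease, so they always converge. The two criteria of [2] are
$$KL(k)=D_{KL}(p_k\|p_{k+1}),\qquad S(k)=\exp\Big(-\tfrac12\Delta_k^\top(\Sigma_k+\Sigma_{k+1})^{-1}\Delta_k\Big),$$
where $\Delta_k=m_{k+1}-m_k$. A size $m^*$ is KL-sufficient if $KL(k)\leqslant\varepsilon$ for all $k\geqslant m^*$. It is S-sufficient if $S(k)\geqslant1-\varepsilon$ for all such $k$.

Put $h_k=x_{k+1}^\top\Sigma_kx_{k+1}$ and $r_k=y_{k+1}-x_{k+1}^\top m_k$. The rank-one update gives
$$2KL(k)=h_k-\log(1+h_k)+\Delta_k^\top\Sigma_{k+1}^{-1}\Delta_k,\qquad \Delta_k^\top\Sigma_{k+1}^{-1}\Delta_k=\frac{h_kr_k^2}{1+h_k}.$$
Since $2\Sigma_{k+1}\preceq\Sigma_k+\Sigma_{k+1}\preceq2I$,
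$$\tfrac14\|\Delta_k\|^2\leqslant-\log S(k)\leqslant\tfrac12KL(k)\leqslant\tfrac14h_k(1+r_k^2).\tag{1}$$

**Definition 2.** *A parameter $w$ is **regular** for a design if, $P_w$-almost surely, $KL(k)\to0$ and, on the event $\{\lambda_k\to\infty\}$, also $m_k\to w$.*

**Definition 3.** *A set $E\subset\mathbb R^n$ is **exceptional** if there is a design such that $\lambda_k\to\infty$ for every sequence of responses and*
$$P_w\Big(\limsup_{k\to\infty}\|m_{k+1}-m_k\|=\infty\Big)=1\qquad\text{for every }w\in E.$$

By (1), at a regular parameter both sufficient sizes exist almost surely for every $\varepsilon>0$. In the situation of Definition 3 there is almost surely no KL-sufficient size for any $\varepsilon>0$, and no S-sufficient size for any $\varepsilon\in(0,1)$. The task is to decide which sets are exceptional. All theorems are proved in Appendix A.

## 3. SUFFICIENT SAMPLE SIZE EXISTS

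We first give two obstructions to being exceptional.

**Definition 4.** *A nonzero locally finite Borel measure $\nu$ on $\mathbb R$ is **doubling** if, for some $D$, $\nu([u-2r,u+2r])\leqslant D\,\nu([u-r,u+r])$ for all $u$ and all $r>0$. A Borel set is **thin** if it is null for every doubling measure.*

**Theorem 1.** *Let $\mu$ be one of the following measures on $\mathbb R^n$:*

*(i) the product of a doubling measure on $\mathbb R$ and Lebesgue measure on $\mathbb R^{n-1}$;*

*(ii) a probability measure that, for some $C$, gives mass at most $Cr^{n-1}$ to the $r$-neighbourhood of every line, for all $r>0$.*

*Then for every design, $\mu$-almost every parameter is regular.*

For Lebesgue measure, the convergence of $m_k$ is the result of [6, 7]. Theorem 1 also covers singular measures, although the posterior is still computed from the normal prior.

## 4. SUFFICIENT SAMPLE SIZE DOES NOT EXIST

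### 4.1. Sets of zero Hausdorff measure

**Theorem 2.** *Every set $E\subset\mathbb R^n$ with $\mathcal H^{n-1}(E)=0$ is exceptional.*

The design keeps the posterior narrow in $n-1$ directions and wide in the remaining one. A small tilt of the features then acts as a bet on the next residual, and the winnings are added to the posterior mean in the wide direction. Feeding past residuals into the features is the mechanism of the example in [4]. To make it work on all of $E$, we mix bets over a covering of $E$, as in the gambling description of Hausdorff dimension [12] and in prediction with expert advice [13].

Shmerkin and Suomala [14] construct, for each $n\geqslant2$, a compact set of Hausdorff dimension $n-1$ that carries a measure as in Theorem 1(ii). This gives the critical dimension.

**Corollary 1.** *Every set of Hausdorff dimension less than $n-1$ is exceptional. Some compact set of dimension $n-1$ is not.*

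### 4.2. Sets defined by one coefficient

For these sets there is an exact criterion. Below, $\bar y_j$ is the mean of $j$ independent $\mathcal N(u,1)$ observations.

**Theorem 3.** *For a $\sigma$-compact set $F\subset\mathbb R$ the following are equivalent.*

*(a) $F$ is thin.*

*(b) For every compact $F'\subset F$ and all $R,\delta>0$ there is a bounded randomized stopping time $N\geqslant1$ such that*
$$P_u\big(\sqrt N\,|\bar y_N-u|>R\big)\geqslant1-\delta\qquad\text{for all }u\in F'.$$

*(c) $F\times\mathbb R^{n-1}$ is exceptional.*

*(d) Some design has no regular parameter in $F\times\mathbb R^{n-1}$.*

Statement (b) says that a single stopping rule makes the usual confidence interval, of any prescribed level, miss each mean in $F'$ with high probability. The equivalence of (c) and (d) says that if a failure with positive probability can be arranged throughout such a set, then so can almost sure divergence.

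When $\lambda_k>0$, the least squares estimate is $\hat w_k=(I+(X_k^\top X_k)^{-1})m_k$. Hence the theorems apply to it as well.

**Corollary 2.** *Under the designs of Theorems 2 and 3(c), $\hat w_k$ is almost surely unbounded at every parameter of the given set. If a Borel set $F$ is not thin, then under every design with $\lambda_k\to\infty$ least squares is strongly consistent at some point of $F\times\mathbb R^{n-1}$.*

## 5. EXAMPLES

**Generic parameters.** The set $\mathbb Q^n$ lies in a dense $G_\delta$ set of Hausdorff dimension zero. By Theorem 2, under one design a Baire-generic parameter has no sufficient sample size. By Theorem 1, under the same design Lebesgue-almost every parameter has one.

**An irrelevant feature.** Doubling measures have no atoms, so the hyperplane $\{w_1=0\}$ is exceptional. So is $\{w_1\in\mathbb Q\}$.

**Dimension does not decide.** A middle-interval Cantor set with a fixed ratio has a gap of proportional length near each point and at each scale. It is therefore thin, by the density theorem for doubling measures. Its dimension can be arbitrarily close to 1.

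In contrast, give the ternary digits independent probabilities $(a,1-2a,a)$, with $0<a<1/2$, and extend the measure periodically. This standard measure is doubling, and its dimension tends to zero with $a$. So there are compact sets $F$ of arbitrarily small dimension for which $F\times\mathbb R^{n-1}$ is not exceptional.

## 6. CONCLUSION

With normal noise and bounded features, the eigenvalue condition of [2] can be dropped for almost every parameter. It cannot be replaced by $\lambda_k\to\infty$ for every parameter. The failures can cover any $\mathcal H^{n-1}$-null set, and they can cover a $\sigma$-compact set $F\times\mathbb R^{n-1}$ exactly when $F$ is thin.

The constructed designs are adversarial, and by [4] they cannot satisfy $\lambda_k=\omega(\log k)$ almost surely at the failing parameters. A geometric description of all exceptional subsets of $\mathbb R^n$ is not obtained here.

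## Appendix A: Proofs of theorems

**Proof (Theorem 1).** Constants $C$ depend only on $\mu$ and $n$. We first show that every normal density $p=\mathcal N(m,\Sigma)$ with $\Sigma\preceq I$ satisfies
$$\int\|w-m\|^2p\,d\mu\leqslant C\|\Sigma\|^{1/2}\Big(1+\int p\,d\mu\Big).\tag{2}$$
Put $Q=(w-m)^\top\Sigma^{-1}(w-m)$, so that $\|w-m\|^2\leqslant\|\Sigma\|Q$.

In case (i), let $\nu$ be the doubling factor and let $z$ be the first coordinate standardized under $p$. Integrating out the other coordinates gives
$$\frac{\int Qp\,d\mu}{\int p\,d\mu}=n-1+\frac{\int z^2e^{-z^2/2}d\nu}{\int e^{-z^2/2}d\nu}.$$
The integrals are finite and the ratio is bounded, because $\nu(|z|\leqslant2^j)\leqslant D^j\nu(|z|\leqslant1)$.

In case (ii), let $\sigma_1\geqslant\dots\geqslant\sigma_n$ be the eigenvalues of $\Sigma$, and let $Q'$ be the part of $Q$ along the last $n-1$ eigenvectors. Then
$$\sigma_1Qp\leqslant C\sigma_1^{1/2}(\sigma_2\cdots\sigma_n)^{-1/2}e^{-Q'/4}.$$
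By hypothesis, the projections of $\mu$ onto hyperplanes have uniformly bounded densities. Integration gives (2).

Now put $c=\int p_0\,d\mu$. Let $\mathbb P$ be the joint law of $w\sim c^{-1}p_0\,d\mu$ and the data, and let $\mathbb E_0$ denote expectation under $\int P_w\,p_0(w)\,dw$. Let $\tau$ be a stopping time of the data. By Bayes' formula, for any $f\geqslant0$ depending on $w$ and on the data up to time $\tau$,
$$\mathbb E[f;\tau<\infty]=c^{-1}\,\mathbb E_0\Big[\int fp_\tau\,d\mu;\ \tau<\infty\Big].$$
Apply this to $f=\|w-m_\tau\|^2$ and to $f=1$. If $\|\Sigma_\tau\|\leqslant\ell$ whenever $\tau<\infty$, then (2) yields
$$\mathbb E\big[\|w-m_\tau\|^2;\ \tau<\infty\big]\leqslant C\sqrt\ell.\tag{3}$$

Take $\ell=1$ and let $\tau$ be the first $k$ with $\|m_k\|\geqslant2R$. Then $\mathbb P(\tau<\infty)\leqslant\mathbb P(\|w\|>R)+C/R^2$. Hence $m_k$ is almost surely bounded, and $r_k=\xi_{k+1}+O(1)$. Also,
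$$h_k^2\leqslant M^2\|\Sigma_kx_{k+1}\|^2\leqslant M^2(1+M^2)(\operatorname{tr}\Sigma_k-\operatorname{tr}\Sigma_{k+1}).$$
So $\sum h_k^2$ is bounded by a constant, and $\mathbb E\sum h_k^2\xi_{k+1}^4<\infty$. Thus $h_k(1+r_k^2)\to0$, and $KL(k)\to0$ by (1).

For consistency, let $\tau_1$ be the first $k$ with $\|\Sigma_k\|\leqslant\ell$. Let $\tau_2$ be the first $k\geqslant\tau_1$ with $\|m_k-m_{\tau_1}\|\geqslant2\delta$. By (3), outside an event of probability at most $2C\sqrt\ell/\delta^2$, each finite $\tau_i$ satisfies $\|m_{\tau_i}-w\|<\delta$. Outside this event, $\lambda_k\to\infty$ implies $\tau_1<\infty$ and $\tau_2=\infty$, hence $\limsup\|m_k-w\|\leqslant3\delta$. Let $\ell\to0$ and then $\delta\to0$. Fubini's theorem completes the proof. □

Both constructions below use two devices. Write $e_1,e_2,\dots$ for the coordinate vectors.

*Long features.* An observation at any $x\in\mathbb R^n$ can be simulated by $q\geqslant\|x\|^2/M^2$ observations at $x/\sqrt q$. The sum of their responses divided by $\sqrt q$ has the required law and gives the same posterior.

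*Probes.* A probe of coordinate $i$ is a single observation at $Me_i$. If this coordinate has posterior mean $\theta$ and variance $1/\Lambda$, a probe with response $y$ changes $\theta$ by
$$\frac{M(y-M\theta)}{\Lambda+M^2}.\tag{4}$$

**Proof (Theorem 2).** Put $d=n-1$ and write $w=(u,t)\in\mathbb R^d\times\mathbb R$.

*Step 1: rounds.* In round $j\geqslant1$ we choose $c_j\in\mathbb R^d$ and observe at the $d$ features $(e_i,c_{ji})$. This gives
$$Y_j=u+tc_j+\xi_j,$$
where in this proof $\xi_j\sim\mathcal N(0,I_d)$. Probes of $t$ will be inserted between rounds, but the rounds will not depend on them. Define
$$\kappa_j=\frac1{j+1},\qquad a_j=\kappa_j\sum_{l\leqslant j}Y_l,\qquad b_j=\kappa_j\sum_{l\leqslant j}c_l,$$
$$\rho_j=\sqrt{1-\kappa_j}\,(Y_j-a_{j-1}),\qquad\beta_j=\sqrt{1-\kappa_j}\,(c_j-b_{j-1}),\qquad B_j=\sum_{l\leqslant j}\beta_l\cdot\rho_l.$$
Choosing $c_j$ is equivalent to choosing $\beta_j$.

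For $v=(u',t')$ put $z_j(v)=\sqrt{j+1}\,(u'+t'b_j-a_j)$. The updating formula for a sum of squares gives
$$\|u'\|^2+\sum_{l\leqslant j}\|Y_l-u'-t'c_l\|^2=\|z_j(v)\|^2+\sum_{l\leqslant j}\|\rho_l-t'\beta_l\|^2.$$
After $j$ rounds and $L$ probes with responses $y^{(1)},\dots,y^{(L)}$, the posterior precision and mean of $t$ are therefore
$$\Lambda=1+\sum_{l\leqslant j}\|\beta_l\|^2+LM^2,\qquad\theta=\frac{B_j+M\sum_{l\leqslant L}y^{(l)}}{\Lambda},\tag{5}$$
and the full precision matrix has the quadratic form
$$v\mapsto(j+1)\|u'+t'b_j\|^2+\Lambda t'^2.\tag{6}$$
Direct substitution gives, for every $v$,
$$\sqrt{1-\kappa_j}\,z_j(v)=z_{j-1}(v)-\sqrt{\kappa_j}\,(\rho_j-t'\beta_j).\tag{7}$$
At the true parameter it gives
$$z_j(w)=\sqrt{\kappa_j}\Big(u-\sum_{l\leqslant j}\xi_l\Big),\qquad\rho_j=\sqrt{1-\kappa_j}\,\xi_j+\sqrt{\kappa_j}\,z_{j-1}(w)+t\beta_j.\tag{8}$$
In view of (5), the aim is to make $B_j$ unbounded while $\sum\|\beta_j\|^2$ stays bounded.

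*Step 2: choice of $\beta_j$.* For each $q\geqslant1$, cover $E$ by balls whose radii $r$ satisfy $\sum r^d\leqslant2^{-q}$. Assign the integer $\lfloor r^{-2}\rfloor$ to each ball. Together these coverings give points $v_i=(u_i,t_i)$ and integers $J_i\geqslant1$ with $\sum_iJ_i^{-d/2}<\infty$, such that each $w\in E$ satisfies
$$\|v_i-w\|\leqslant J_i^{-1/2}\tag{9}$$
for infinitely many $i$. Choose $1\leqslant T_1\leqslant T_2\leqslant\dots\to\infty$ so slowly that the numbers
$$\pi_i=J_i^{-d/2}\exp(T_{J_i}^7)$$
are summable. Put $\gamma_j=j^{-2/5}$.

Start from $K_{i0}=1$ and $H_0=1$. In round $j$, a bar denotes averaging over $i$ with weights proportional to $\pi_iK_{i,j-1}$. Let $g_{ij}=\sqrt{\kappa_j}\,z_{j-1}(v_i)$ if this vector has norm at most $\gamma_j$, and $g_{ij}=0$ otherwise. Let $t_{ij}=t_i$ if $|t_i|\leqslant T_j$, and $t_{ij}=0$ otherwise. Set
$$\eta_j=\frac1{2T_jH_{j-1}^{2/3}},\qquad\beta_j=\frac{\eta_j\bar g_j}{1-\eta_j\bar t_j},\qquad f_{ij}=g_{ij}+t_{ij}\beta_j.$$
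After the round, update
$$K_{ij}=K_{i,j-1}\exp\big(f_{ij}\cdot\rho_j-\tfrac12\|f_{ij}\|^2\big),\qquad H_j=H_{j-1}+\|\bar f_j\|^2.$$
Since $|\eta_j\bar t_j|\leqslant1/2$, we have
$$\beta_j=\eta_j\bar f_j,\qquad\|\beta_j\|\leqslant\gamma_j/T_j,\qquad\|f_{ij}\|\leqslant2\gamma_j.$$
In particular $Z_j=\sum_i\pi_iK_{ij}$ is finite, and $H_j\leqslant5H_{j-1}$. On every path,
$$\sum_j\|\beta_j\|^2\leqslant\frac{5^{4/3}}4\int_1^\infty H^{-4/3}dH<7.\tag{10}$$
Since $b_j-b_{j-1}=\beta_j/\sqrt{j(j+1)}$, the Cauchy–Schwarz inequality gives $\|b_j\|<3$.

Fix $w\in E$. The following estimates hold $P_w$-almost surely. Their implied constants may be random, but do not depend on $i$, $j$ or $J$. By (8) and the Borel–Cantelli lemma,
$$\|\xi_j\|+\|z_j(w)\|=O\big(\sqrt{\log(j+1)}\big),\qquad\rho_j=\xi_j+O(\gamma_j).\tag{11}$$

*Step 3: upper bound on $Z_J$.* Let $V_j$ be the covariance matrix of the $f_{ij}$ under the weights of round $j$. Taylor expansion and (11) give
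$$\log\frac{Z_j}{Z_{j-1}}=\bar f_j\cdot\rho_j-\tfrac12\|\bar f_j\|^2+\tfrac12\big(\xi_j^\top V_j\xi_j-\operatorname{tr}V_j\big)+O\big(\gamma_j^3\log^{3/2}(j+1)\big).$$
The errors are summable. The matrix $V_j$ is determined by earlier rounds, so the third terms are martingale differences. Their variances are at most $8\gamma_j^4$, and hence their series converges. Since $\bar f_j\cdot\rho_j=(B_j-B_{j-1})/\eta_j$,
$$\log Z_J=\sum_{j\leqslant J}\frac{B_j-B_{j-1}}{\eta_j}-\frac{H_J}2+O(1).$$
Put $B_J^*=\max_{j\leqslant J}|B_j|$. As $1/\eta_j$ is nondecreasing, summation by parts bounds the sum by $2B_J^*/\eta_J\leqslant4T_JB_J^*H_J^{2/3}$. Maximizing over $H_J$ gives
$$\log Z_J\leqslant38\,(T_JB_J^*)^3+O(1).\tag{12}$$

*Step 4: lower bound on $Z_J$.* Consider the indices $i$ that satisfy (9). They form a nonrandom infinite set, along which $J_i\to\infty$. For $j\leqslant J_i$,
$$\|z_j(v_i)-z_j(w)\|\leqslant4\sqrt{(j+1)/J_i}<6.$$
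By (11), there is a random $j_0$, not depending on $i$, such that neither truncation in Step 2 affects index $i$ for $j_0<j\leqslant J_i$. The first $j_0$ rounds contribute $O(1)$ to $\log K_{iJ_i}$.

For the other rounds, write $z_j=z_j(v_i)$ and $\zeta_j=\rho_j-t_i\beta_j$. Squaring (7) gives
$$f_{ij}\cdot\rho_j-\tfrac12\|f_{ij}\|^2=\frac{1-\kappa_j}2\big(\|z_{j-1}\|^2-\|z_j\|^2\big)+\frac{\kappa_j}2\|\zeta_j\|^2+t_i\beta_j\cdot\rho_j-\frac{t_i^2}2\|\beta_j\|^2.$$
Sum over $j_0<j\leqslant J$, where $J=J_i$.

- Since $1-\kappa_j$ increases, the first terms sum to at least $-\frac12\|z_J\|^2\geqslant-\|z_J(w)\|^2-36$.
- The second terms sum to $\frac d2\log J+O(1)$, because $\zeta_j=\xi_j+O(\gamma_j)$ and $\sum\kappa_j(\|\xi_j\|^2-d)$ converges.
- By (10), the remaining terms sum to at least $-(|t|+1)B_J^*-O(1)$.

Since $Z_J\geqslant\pi_iK_{iJ}$, we obtain
$$\log Z_J\geqslant T_J^7-\|z_J(w)\|^2-(|t|+1)B_J^*-O(1).$$
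By (8), $\mathbb E\|z_J(w)\|^2$ is bounded. By Fatou's lemma, $\|z_J(w)\|$ therefore stays bounded along a subsequence of these $J$. Along it, (12) gives
$$T_J^7\leqslant38\,(T_JB_J^*)^3+(|t|+1)B_J^*+O(1).$$
This forces $B_J^*\geqslant T_J$ for infinitely many $J$. As $T_j$ is nondecreasing and unbounded,
$$|B_j|\geqslant T_j\quad\text{for infinitely many }j.\tag{13}$$

*Step 5: probes.* Suppose that $L$ probes have been made by the end of round $j$. Make one more if $|B_j|\geqslant L^3$ or $T_j\geqslant(L+1)^3$. The second condition ensures that $L\to\infty$ on every path. Then (6) and $\|b_j\|<3$ give $\lambda_k\to\infty$ on every path.

The first condition holds infinitely often, $P_w$-almost surely. Otherwise all late probes would be caused by the second condition, so that $T_j\geqslant L^3$ for all large $j$. But then (13) would give the first condition infinitely often.

The probe responses are i.i.d. $\mathcal N(Mt,1)$, so $\sum_{l\leqslant L+1}|y^{(l)}|=O(L)$. By (5) and (10), $\Lambda\asymp L$. Whenever the first condition holds and $L$ is large, $|\theta|$ is at least of order $L^2$. The jump (4) is then at least of order $L$. □

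The proof of Theorem 3 needs a lemma. Let $I_q(u)$ be the half-open dyadic interval of generation $q$, that is, of length $2^{-q}$, that contains $u$. Let $I_q^*(u)$ be its union with five neighbours on each side. For a measure $\nu$, let $\varphi_q(u)$ be the smallest mass of these eleven intervals, divided by $\nu(I_q^*(u))$. This ratio is defined for $\nu$-almost every $u$.

**Lemma 1.** *If $\nu$ is a probability measure on a thin compact set, then $\liminf_{q\to\infty}\varphi_q(u)=0$ for $\nu$-almost every $u$.*

The argument redistributes mass away from a good set, in the manner of the sawtooth lemma of [15].

**Proof (Lemma 1).** Suppose not. Then there are $c>0$, a dyadic interval $I_0$ of some generation $q_0$, and a thin compact set $G\subset I_0$ with $\nu(G)>0$, such that $\varphi_q\geqslant c$ on $G$ for all $q\geqslant q_0$.

Call a dyadic interval of generation at least $q_0$ *active* if it or one of its two neighbours meets $G$. The parent of an active interval of generation greater than $q_0$ is active. Define masses $\nu'$ as follows.

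- In generation $q_0$, active intervals keep their $\nu$-mass, and every other interval receives $\nu(I_0)$.
- Children of an active interval keep their $\nu$-mass.
- Children of an inactive interval share its $\nu'$-mass equally.

Every active interval keeps its $\nu$-mass, so these masses are additive.

We claim that adjacent intervals $I,I'$ of generation $q$ have positive masses with ratio at most $2/c$. In generation $q_0$, any two masses have ratio at most $1/c$, which also settles coarser generations. Let $q>q_0$, and let $P,P'$ be the parents of $I,I'$. If both are inactive, the claim follows by induction.

Otherwise, say $P$ is active. Choose $u\in G$ with $I_{q-1}(u)$ equal or adjacent to $P$. Then $P'$ is at most two places from $I_{q-1}(u)$, so all three intervals lie in $I_q^*(u)$. If $q-1>q_0$, the parent of $P'$ is active. Consequently $\nu'(I)=\nu(I)$, while $\nu'(I')$ equals $\nu(I')$, or $\nu(P')/2$, or (only when $q-1=q_0$) $\nu(I_0)/2$. All these numbers lie between $\frac c2\nu(I_q^*(u))$ and $\nu(I_q^*(u))$. This proves the claim.

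By the claim, masses along nested chains tend to zero, so they define a nonatomic Borel measure $\nu'$. It is doubling, because adjacent dyadic intervals have comparable masses. The unions of the generation-$q$ intervals meeting $G$ decrease to $G$, and $\nu'$ agrees with $\nu$ on each union. Hence $\nu'(G)=\nu(G)>0$, which contradicts thinness. □

**Proof (Theorem 3).** The implication (c)⇒(d) follows from (1), and (d)⇒(a) follows from Theorem 1(i).

*(a)⇒(b).* We may assume $R\geqslant1$. First fix a probability measure $\nu$ on $F'$. Let $\Pi_j$ be the posterior probability, under the prior $\nu$, of the interval
$$\{u':\sqrt j\,|\bar y_j-u'|\leqslant R\}.$$
We show that $\liminf_j\Pi_j=0$, $P_u$-almost surely, for $\nu$-almost every $u$.

By Lemma 1, choose generations $q\to\infty$ along which $\varphi_q(u)\to0$. For each of them, put $r=2^{-q}\leqslant1$ and $j=\lceil16R^2/r^2\rceil$, so that $16R^2\leqslant jr^2\leqslant17R^2$. Let $I'$ be the lightest of the eleven intervals, and let $\Omega_q$ be the event that $\bar y_j$ lies in its open middle half.

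This half has length $r/2$ and lies within $6r$ of $u$. So $P_u(\Omega_q)$ is bounded below by a positive constant depending only on $R$. Infinitely many $\Omega_q$ thus occur with positive probability, and hence with probability one by the Hewitt–Savage law.

On $\Omega_q$, the interval defining $\Pi_j$ lies in $I'$, and $I_q^*(u)$ lies within $11r$ of $\bar y_j$. Therefore
$$\Pi_j\leqslant\frac{\nu(I')}{\nu(I_q^*(u))\,e^{-121jr^2/2}}\leqslant e^{1029R^2}\varphi_q(u)\to0.$$

It follows that the first $j\geqslant1$ with $\Pi_j\leqslant\delta/3$ is almost surely finite under $\int P_u\,d\nu$. Truncating it at a large constant gives a bounded stopping time $N$ with
$$\int\psi_N\,d\nu\leqslant\frac{2\delta}3,\qquad\text{where }\psi_N(u)=P_u\big(\sqrt N\,|\bar y_N-u|\leqslant R\big).\tag{14}$$

It remains to remove the dependence on $\nu$. For bounded $N$, the function $\psi_N$ is continuous by dominated convergence. Suppose that the convex hull of these functions in $C(F')$ misses the open convex set $\{\psi:\max\psi<\delta\}$. The Hahn–Banach theorem then gives a probability measure $\nu$ on $F'$ with $\int\psi_N\,d\nu\geqslant\delta$ for all bounded $N$. This contradicts (14). So some finite mixture of bounded stopping times satisfies (b).

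*(b)⇒(c).* Write $F$ as an increasing union of compact sets $F_l$. The design runs in stages. Stage $l$ starts with precision matrix $s_lI$, where $s_l$ is nonrandom and $s_1=1$. It has four steps.

1. Observe repeatedly at $e_1$. Stop at the time $N$ given by (b) for $F_l$, $R=s_l^4$ and $\delta=1/l$, applied to these new responses. A preliminary observation at $x=0$ supplies the randomization.
2. Observe once at $\sqrt N\,e_1+e_2$.
3. Probe the second coordinate.
4. Let $A$ be the current precision matrix. Since $N$ is bounded, there is a nonrandom $s_{l+1}\geqslant s_l+1$ with $A\preceq s_{l+1}I$. Observe at the columns of $(s_{l+1}I-A)^{1/2}$.

Each stage has bounded length, and $\lambda_k\to\infty$ on every path.

Fix $w$ with $w_1\in F$. Take $l$ so large that $w_1\in F_l$, and write $s=s_l$. Let $U$ be the value at the start of stage $l$ of the martingale
$$\Sigma_k^{-1}(m_k-w)=-w+\sum_{i\leqslant k}x_i\xi_i.$$
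Then $\mathbb E\|U\|^2=\|w\|^2+n(s-1)$.

After step 2 the precision matrix is block diagonal, with leading block
$$\begin{pmatrix}s+2N&\sqrt N\\ \sqrt N&s+1\end{pmatrix}.$$
The second coordinate thus has posterior precision $\Lambda=s+1-N/(s+2N)\in[s,s+1]$. Let $\xi$ be the noise in step 2. The posterior mean $\theta$ of the second coordinate satisfies
$$\Lambda(\theta-w_2)=U_2+\xi-\frac{\sqrt N}{s+2N}\Big(U_1+N(\bar y_N-w_1)+\sqrt N\,\xi\Big).$$
Since $N/(s+2N)\geqslant1/(3s)$,
$$\Lambda|\theta-w_2|\geqslant\frac{\sqrt N\,|\bar y_N-w_1|}{3s}-2\|U\|-2|\xi|.$$

With probability tending to one as $l\to\infty$, the first term on the right exceeds $s^3/3$, while $\|U\|$, $|\xi|$ and the absolute value of the probe noise are at most $s$. On this event, for large $l$, we have $|\theta-w_2|\geqslant s^2/4$, and the jump (4) has size at least $M^2s/8$. Events whose probabilities tend to one occur infinitely often almost surely. Since $s_l\to\infty$, the jumps are almost surely unbounded. □
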